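# SHARP RATES AND INCONSISTENCY OF THE LASSO FOR HIGH-ORDER ARMA MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chan, Ling and Yau (2020) asked how the Lasso estimator of an ARMA$(p,q)$ model behaves when the order grows with the sample size $n$. We answer this question for the in-sample prediction loss of global minimizers of the penalized conditional sum of squares. The data come from a fixed causal and invertible ARMA process with i.i.d. sub-Gaussian innovations, $p$ lies between a power of $n$ and $n$, and rates are stated up to logarithmic factors. When $q\ge1$ is fixed and the whole invertible region is searched, the optimally tuned Lasso has worst-case rate $p^{1-1/(2q)}/n$, against $1/n$ for $q=0$. In the same setting, at the usual tuning level and with $p\ge n^{1/2+\epsilon}$, the Lasso, SCAD and MCP have the rate of unpenalized least squares for every process. When $p$ is proportional to $n$ and $q/\log n\to\infty$, the Lasso is inconsistent for all tuning parameters up to $n^{1-\epsilon}$, and no tuning parameter gives a polynomial rate unless the data are white noise. This holds even if the moving-average roots are kept outside any fixed disc. Inconsistency also occurs when a vector ARMA$(1,1)$ model is fitted to Gaussian white noise of dimension at least of order $n$. In the scalar model, a simple rescaling of the penalty restores consistency, and restores the rate $1/n$ when $q$ is at most a power of $\log n$.

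*Key words and phrases:* ARMA model, common factor, diverging order, Lasso, lower bound, prediction loss.

## 1. Introduction

The appeal of the Lasso (Tibshirani (1996)) in time series is that one can offer it many lags and pay little for the irrelevant ones. For autoregressions, this is justified by Nardi and Rinaldo (2011) and Basu and Michailidis (2015), among others. Moving-average (MA) terms make the problem harder, because the residuals are nonlinear in the parameters and an overfitted model is not identified; see Hannan (1980).

Chen and Chan (2011) and Wilms et al. (2023) removed the nonlinearity by regressing on the residuals of a preliminary autoregression. Other authors penalize the ARMA criterion itself. Liu and Davanloo Tajbakhsh (2020) gave an algorithm for a hierarchical penalty, and Paulin and Elvira (2026) obtained near-parametric rates for regularized vector models of fixed dimension. Chan, Ling and Yau (2020) derived limit distributions and oracle properties of the Lasso for fixed orders. They remarked that it might be inconsistent when the order diverges, and left that case open. We know of no earlier rates or lower bounds for this estimator in that case.

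We show that a single MA parameter changes the price of $p$ candidate lags from a power of $\log n$ to a power of $p$, and we find that power. A slowly growing MA order destroys consistency when $p$ is proportional to $n$. The cause is a nearly common factor. The AR polynomial $g(1+a)$ and the MA polynomial $g$ give the residual filter $1+a$, whatever $g$ is. If $a$ is concentrated on a frequency band where $g$ is small, then $ga$ has tiny coefficients. After paying once for $g$, the estimator can therefore fit the noise in that band almost without penalty.

The closest lower bounds concern linear regression. Foygel and Srebro (2011) and Dalalyan, Hebiri and Lederer (2017) constructed designs on which the Lasso cannot beat the rate $n^{-1/2}$. Zhang, Wainwright and Jordan (2017) extended this to separable penalties, but for nonconvex penalties their bound concerns local minima. Global minimizers with concave penalties are generally well behaved in regression; see Zhang and Zhang (2012). In our setting there is no design to construct, the failure affects global minimizers with concave penalties, and the loss can stay bounded away from zero.

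Section 2 gives the rates for a fixed MA order. Section 3 treats diverging MA orders and vector models. A remedy is proposed in Section 4, examples are given in Section 5, and Section 6 concludes. The Appendix contains the proofs.

## 2. Lasso-Type Estimation with a Diverging AR Order

Let $B$ be the lag operator, and let $y_1,\ldots,y_n$ follow
$$\phi_0(B)y_t=\psi_0(B)\varepsilon_t. \tag{2.1}$$

**Assumption 1.** *The real polynomials $\phi_0$ and $\psi_0$ are fixed, have constant term one, and have no zeros in $|z|\le1$. The $\varepsilon_t$, $t\ge1$, are i.i.d. with mean zero and variance one, and $Ee^{s\varepsilon_t}\le e^{\kappa s^2/2}$ for some $\kappa$ and all real $s$. The presample values do not depend on $n$ and are independent of $\{\varepsilon_t:t\ge1\}$.*

**Assumption 2.** *$n^\alpha\le p\le n$ for a fixed $\alpha>0$.*

Assumption 1 covers both the stationary solution and a zero start.

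Write $|f|_1$ for the absolute sum of the coefficients of a power series $f$. A parameter $\theta=(\phi,\psi)$ is a pair of real polynomials with constant term one and degrees at most $p$ and $q$. Put $|\theta|_1=|\phi|_1+|\psi|_1-2$. The residuals solve $\psi(B)\varepsilon_t(\theta)=\phi(B)y_t$, with all values before $t=1$ set to zero. (Chan, Ling and Yau (2020) take the infinite past as given instead.) The criterion and the prediction loss are
$$L_n(\theta)=\sum_{t=1}^n\varepsilon_t^2(\theta)+\lambda|\theta|_1,\qquad D_n(\theta)=\frac1n\sum_{t=1}^n\{\varepsilon_t(\theta)-\varepsilon_t\}^2. \tag{2.2}$$
Thus $D_n$ is the mean squared difference between the fitted and the optimal one-step forecasts. On this scale, the usual tuning parameter is of order $\sqrt{n\log n}$.

For $R\ge1$, the parameter space is
$$\Theta_R=\{\theta:\ |\theta|_1\le n,\ \ \phi(z)\ne0\text{ for }|z|<1,\ \ \psi(z)\ne0\text{ for }|z|<R\}.$$
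The restriction on the zeros of $\phi$ can be dropped without changing any proof. The estimator $\hat\theta_\lambda$ is any point of $\Theta_R$ at which the criterion is within one of its infimum. We use the same convention for other penalties. The strictly causal, strictly invertible, coprime pairs are dense in $\Theta_1$, so near-minimizers of $L_n$ over those pairs are included.

We abbreviate "with probability approaching one" to w.p.a.1. Each such statement holds on a single event for all the indicated $\lambda$ and all versions of the estimator, so it covers data-driven tuning. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for a constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$.

Let $\Pi_0=\phi_0/\psi_0$. Let $\mathcal G_q$ be the compact set of MA polynomials with no zeros in $|z|<1$. When $p$ is large, any $\psi\in\mathcal G_q$ represents the process almost exactly, with $\phi$ close to $\psi\Pi_0$. The cost of that representation is
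$$N(\psi)=|\psi\Pi_0|_1+|\psi|_1-2 .$$
Representations of least cost are the identification target of Wilms et al. (2023). We distinguish two classes of processes.

- The process is *extremal* if $(1-z)^q$ minimizes $N$ on $\mathcal G_q$.
- The process is *regular* if $\Pi_0\ne1$ and no minimizer has a zero on the unit circle.

Finally, put
$$M_\lambda=p\min\Big\{1,\Big(\frac n{\lambda^2}\Big)^{1/(2q-1)}\Big\},\qquad \lambda_*=\min\big\{p,\ (np^{2q-1})^{1/(2q+1)}\big\}.$$
The number $\lambda_*$ solves $M_\lambda=\lambda$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $q\ge1$ is fixed, and $R=1$. Then, w.p.a.1:*

*(a) For all $\lambda\ge0$, $\ D_n(\hat\theta_\lambda)\lesssim M_\lambda/n+\min(1,\lambda/n)^2$.*

*(b) For all $\lambda\le\lambda_*/\log^2n$, $\ D_n(\hat\theta_\lambda)\approx M_\lambda/n$, and the number of selected AR lags is $\gtrsim M_\lambda$.*

*(c) If the process is extremal, then $D_n(\hat\theta_\lambda)\approx M_\lambda/n+\min(1,\lambda/n)^2$ for all $\lambda\ge0$.*

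Part (b) applies to every process, including white noise. If $\alpha>1/2$, the usual tuning parameter gives loss $\approx p/n$ and selects $\approx p$ lags, as $\lambda=0$ does. The next result shows how much better tuning can achieve.

**Theorem 2.** *Under the conditions of Theorem 1, the following hold, with the bounds holding w.p.a.1.*

*(a) For every process, the choice $\lambda^2=np^{1-1/(2q)}$ gives $D_n(\hat\theta_\lambda)\lesssim p^{1-1/(2q)}/n$. For an extremal process,*
$$\inf_{\lambda\ge0}D_n(\hat\theta_\lambda)\approx\frac{p^{1-1/(2q)}}{n}.$$

*(b) For every $q\ge1$ there is an extremal pure autoregression. There is also an extremal process with $\phi_0,\psi_0$ coprime and $\deg\psi_0=q$.*

*(c) For a regular process, $\inf_\lambda D_n(\hat\theta_\lambda)\lesssim1/n$ if $p\le\sqrt n$, whereas $\inf_\lambda D_n(\hat\theta_\lambda)\approx(\lambda_*/n)^2$ if $\alpha>1/2$.*

The least favourable processes do not change with $n$. By (b), they include identified models with a correctly specified MA order, which is the setting of Chan, Ling and Yau (2020).

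Concave penalties have the same difficulty. Replace $\lambda|\theta|_1$ by $\sum_j\rho_\lambda(|\theta_j|)$, where the sum runs over the $p+q$ free coefficients and
$$c_1\min(\lambda t,\lambda^2/n)\le\rho_\lambda(t)\le c_2\min(\lambda t,\lambda^2/n) \tag{2.3}$$
for fixed $c_1,c_2>0$. This includes SCAD (Fan and Li (2001)) and MCP (Zhang (2010)) with a threshold of order $\lambda/n$.

**Theorem 3.** *Under the conditions of Theorem 1, use a penalty satisfying (2.3). Then, w.p.a.1, for all $\lambda$ with $\lambda^2/n\le p^{1-1/(2q)}/\log^3n$,*
$$D_n(\hat\theta_\lambda)\approx M_\lambda/n\ \ge\ p^{1-1/(2q)}/n,$$
*and the number of selected AR lags is $\gtrsim M_\lambda$.*

Thus, for every process, these methods overfit unless their threshold exceeds the usual one by a power of $p$.

The proofs of Theorems 1(b) and 3 also allow $1\le R\le1+M_\lambda/(p\log n)$. Hence, at the usual tuning level, an invertibility margin of $(\log n)^{-3}$ does not help. A fixed margin does help when $q$ is fixed; see Theorem 6(b).

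## 3. Extension to Diverging MA Orders and Vector Models

When $q$ grows, a fixed margin gives no protection, and the form of the penalty hardly matters. Fix $\beta\in(0,1)$ and $A>0$. Replace $\lambda|\theta|_1$ by any penalty $\mathcal P(\theta)\ge0$, possibly depending on the data, such that
$$\mathcal P(\theta)\le n^{1-\beta}\quad\text{whenever}\quad|\theta|_1\le n^\beta\ \text{ and }\sum_{j>\log^2n}(|\phi_j|+|\psi_j|)\le n^{-A}. \tag{3.1}$$
For suitable $\beta$ and $A$, this holds for $\sum_j\lambda_j|\theta_j|^r$ whenever $r>0$ is fixed and $\max_j\lambda_j\le n^{1-\epsilon}$. With tuning parameters in that range, (3.1) covers the weighted Lasso, bridge, elastic net, SCAD and MCP penalties.

**Theorem 4.** *Suppose that Assumption 1 holds, $\gamma n\le p\le n$ for a fixed $\gamma>0$, $q\le n$, and $q/\log n\to\infty$. Let $R\ge1$ be any fixed number.*

*(a) There is a constant $c>0$ such that, w.p.a.1, $D_n(\hat\theta)\ge c$ for every penalty satisfying (3.1) with the given $\beta$ and $A$.*

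*(b) If $\Pi_0\ne1$, then for every $\epsilon>0$ the Lasso satisfies $\inf_{\lambda\ge0}D_n(\hat\theta_\lambda)\ge n^{-\epsilon}$ w.p.a.1.*

For fixed orders, Theorem 1(a) of Chan, Ling and Yau (2020) gives consistency whenever $\max_j\lambda_j=o(n)$. Theorem 4 confirms their concern about large orders, and shows that even the fitted forecasts are inconsistent.

In vector models, neither long lags nor roots are needed. For $y_t\in\mathbb R^m$, let $\varepsilon_t(\theta)=y_t-\Phi y_{t-1}-\Psi\varepsilon_{t-1}(\theta)$, with zero initial values. Minimize
$$\sum_{t=1}^n\|\varepsilon_t(\theta)\|^2+\lambda\sum_{i,j}(|\Phi_{ij}|+|\Psi_{ij}|)$$
over any set containing all pairs of strictly upper triangular matrices. Such matrices are nilpotent, so any upper bound on the spectral radii is allowed.

**Theorem 5.** *Let the $y_t$ be i.i.d. $N(0,I_m)$, with $m\ge\gamma n$ for a fixed $\gamma>0$. For every $\beta\in(0,1)$ there is a constant $c>0$ such that, w.p.a.1,*
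$$\frac1{mn}\sum_{t=1}^n\|\varepsilon_t(\hat\theta_\lambda)-y_t\|^2\ge c\qquad\text{for all }\lambda\le n^{1-\beta}.$$

The proof uses the familiar fact that penalizing the factors of a product penalizes a large product only weakly; compare Hoff (2017).

## 4. A Rescaled Penalty

A change in the AR coefficients reaches the residuals through the filter $1/\psi$, and (2.2) ignores the gain of this filter. Let $w(\psi)\ge1$ be the absolute sum of the first $n$ coefficients of $1/\psi$. Let $\tilde\theta$ minimize
$$\sum_{t=1}^n\varepsilon_t^2(\theta)+\sqrt n\,(\log n)\,w(\psi)\,|\theta|_1 \tag{4.1}$$
over $\Theta_R$. Evaluating $w(\psi)$ takes one more run of the residual recursion.

**Theorem 6.** *Suppose that Assumptions 1 and 2 hold, and that $R\ge1$ is fixed. Then, w.p.a.1:*

*(a) If $0\le q\le n$, then $D_n(\tilde\theta)\le Cn^{-1/2}\log n$. If also $q\le p/2$, then*
$$D_n(\tilde\theta)\le C\,\frac{(q+\log n)^2\log^2n}{n}.$$

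*(b) If $q$ is fixed, and either $q=0$ or $R>1$, then the ordinary Lasso with $\lambda=\sqrt n\log n$ satisfies $D_n(\hat\theta_\lambda)\le C(\log n)^4/n$.*

Hence the slow rates in Theorems 1–4 come from the estimators, and not from the difficulty of the forecasting problem.

## 5. Examples

A polynomial $\psi$ with a unit root has $N(\psi)\ge1$. Therefore every process with $\Pi_0\ne1$, $\deg\psi_0\le q$ and $|(\phi_0,\psi_0)|_1<1$ is regular. In particular, every causal AR(1) process with a nonzero coefficient is regular.

For an extremal example with $q=1$, take the causal autoregression
$$y_t+y_{t-1}+y_{t-2}+y_{t-3}+\tfrac12y_{t-4}=\varepsilon_t .$$
Here $N(1-bz)=3|1-b|+|\frac12-b|+\frac32|b|$, which decreases on $[-1,1]$. An ARMA$(p,1)$ Lasso fit over $\Theta_1$ therefore has loss $\gtrsim\sqrt p/n$ for every $\lambda$. Table 1 collects the rates at $p=n$.

Table 1. Prediction loss for $p=n$ and $R=1$, up to logarithmic factors. The last column gives upper bounds.

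| $q$ | Usual $\lambda$, any process | Best $\lambda$, regular | Best $\lambda$, extremal | Penalty (4.1) |
|---|---|---|---|---|
| 1 | $1$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-1}$ |
| 2 | $1$ | $n^{-2/5}$ | $n^{-1/4}$ | $n^{-1}$ |
| 3 | $1$ | $n^{-2/7}$ | $n^{-1/6}$ | $n^{-1}$ |

## 6. Conclusion

The large-order theory of the Lasso for autoregressions does not carry over to the ARMA criterion. Over the invertible region, $q$ MA parameters raise the worst-case price of $p$ lags to $p^{1-1/(2q)}$. With a diverging MA order, consistency itself can fail. Rescaling the penalty by the gain of the inverse MA filter removes both failures.

The results concern global minimizers and in-sample loss. They do not cover two-stage estimators, local minimizers or the exact Gaussian likelihood. We have not optimized the logarithmic factors, and we make no claim about support recovery or global computation for (4.1).

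## Appendix: Proofs

Throughout, $\ell=\log n$ and $n$ is large. Positive constants $c,C$ may change from line to line, and do not depend on $n$, $\lambda$ or $\theta$.

We regard $B$ as the $n\times n$ lag matrix, so that $\varepsilon(\theta)=(\phi/\psi)(B)y$. Write $|f|_2$ for the Euclidean norm of the coefficients of $f$, and $\|f\|_{\mathbb T}$ for its supremum on the unit circle. A vector $x$ is identified with $\sum x_tz^t$. By Parseval's identity,
$$\|f(B)\|\le\|f\|_{\mathbb T}\le|f|_1,\qquad\max\{\|f(B)x\|,\|f(B)'x\|\}\le|f|_2\|x\|_{\mathbb T}.$$

Let $\Pi$ be $\Pi_0$ truncated at a degree $H=O(\ell)$ such that $|\Pi-\Pi_0|_1\le n^{-3}$. Then $|\Pi(z)|\ge c$ for $|z|\le1$, $|1/\Pi|_1\le C$, and the derivative of $\Pi$ has bounded $|\cdot|_1$ norm.

Put $u=\Pi(B)y$. By (2.1), $\Pi_0(B)y-\varepsilon=\psi_0(B)^{-1}\zeta$, where $\zeta$ has a fixed number of nonzero entries, determined by the presample values. Hence $\|u-\varepsilon\|=O_p(1)$. W.p.a.1,
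$$\|u-\varepsilon\|\le\sqrt\ell,\qquad\|u\|+\|y\|+\|\varepsilon\|\le C\sqrt n,\qquad\|u\|_{\mathbb T}+\|\varepsilon\|_{\mathbb T}\le C\sqrt{n\ell}, \tag{A.1}$$
$$|\langle B^iu,B^ju\rangle-(n-i)_+1_{\{i=j\}}|\le C\sqrt{n\ell}\qquad\text{for all }i,j\ge0. \tag{A.2}$$

Indeed, by Bernstein's inequality for polynomials, $\|\varepsilon\|_{\mathbb T}$ is at most twice a maximum over $O(n)$ grid points. Sub-Gaussian tails then give the stated bound, and also $E\|\varepsilon\|_{\mathbb T}^4\le Cn^2\ell^2$. For $\varepsilon$ in place of $u$, (A.2) follows from a union bound and the Hanson–Wright inequality (Rudelson and Vershynin (2013)),
$$P(|\varepsilon'F\varepsilon-\operatorname{tr}F|>t)\le2\exp\{-c\min(t^2/\|F\|_F^2,\ t/\|F\|)\}.$$
Both bounds pass to $u$ because $\|u-\varepsilon\|\le\sqrt\ell$. We work on this event.

To each $\theta$ we attach
$$d=\phi-\psi\Pi,\qquad v=(d/\psi)(B)y,$$
so that $d(0)=0$ and $\varepsilon(\theta)=u+v$. Let $Q$ be the criterion minus $\|u\|^2$. Then
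$$Q(\theta)=\|v\|^2+2\langle u,v\rangle+\text{penalty},\qquad\big|\sqrt{nD_n(\theta)}-\|v\|\big|\le\sqrt\ell. \tag{A.3}$$

**Lemma 1.** *The following hold for all $\theta$, with constants that do not depend on $q$.*

*(i) $\max_{j\le n/2}|d_j|\le Cn^{-1/2}(|\psi|_1\|v\|+\sqrt\ell\,|d|_1)$.*

*(ii) If $q\le n^{1/4}$, then $|\phi|_1\ge|\psi\Pi|_1+\frac12|d|_1-C(q+\ell)|\psi|_1n^{-1/2}\|v\|$.*

*(iii) $|\langle u,v\rangle|\le C\sqrt{n\ell}\,w(\psi)|d|_1$.*

*(iv) If $|\theta|_1\le1/2$, then $D_n(\theta)\le C$. If $\Pi_0\ne1$, there is a $c_0>0$ such that $|\theta|_1\le c_0$ implies $D_n(\theta)\ge c_0$.*

*(v) For $0<h\le1$, $\ \|\Pi((1-h)B)y\|^2\le\|u\|^2+C(nh^2+h\sqrt{n\ell})$.*

**Proof.** Let $f=d/\Pi$, so that $f(B)u=\psi(B)v$ and $|f|_1\le C|d|_1$. Taking the inner product with $B^ju$ and using (A.2) gives
$$(n-j)|f_j|\le C\sqrt n\,|\psi|_1\|v\|+C\sqrt{n\ell}\,|d|_1 .$$
Since $d=\Pi f$, (i) follows. Part (ii) follows from (i) and $|\phi|_1\ge|\psi\Pi|_1+|d|_1-2\sum_{j\le H+q}|d_j|$. For (iii), apply (A.2) to $v=(f/\psi)(B)u$, noting that $f(0)=0$.

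For (iv), we have $\|\varepsilon(\theta)-y\|\le2|\theta|_1\|y\|$ when $|\theta|_1\le1/2$, and $\|y-u\|^2/n\to|1/\Pi_0-1|_2^2$ by (A.2). For (v), the series $\Pi((1-h)z)/\Pi(z)-1$ has no constant term and has $|\cdot|_1$ norm at most $Ch$. Now use (A.1) and (A.2). ∎

The next lemma limits how much noise the model can fit. Its proof combines Maurey's sampling argument (Pisier (1981)) with approximation at equally spaced knots. The latter is used for total variation penalties by Dalalyan, Hebiri and Lederer (2017); see also Mammen and van de Geer (1997). Sampling replaces orthogonal projection, because here the regressors depend on the noise.

**Lemma 2.** *Let Assumption 2 hold, and fix $q\ge1$ and $\delta>0$. Then, w.p.a.1:*

*(i) For all $\psi\in\mathcal G_q$, all $k\ge1$, and all polynomials $d$ with at most $k$ terms, $d(0)=0$ and $|d|_1\le n^{q+2}$, the vector $v=(d/\psi)(B)y$ satisfies $|\langle u,v\rangle|\le C\sqrt{k\ell}\,\|v\|+1$.*

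*(ii) For all $\theta\in\Theta_1$, $\lambda\ge0$ and $I\subset\{1,\ldots,p\}$,*
$$|\langle u,v\rangle|\le C\{\ell^3M_\lambda+\ell(|I|+1)\}^{1/2}\|v\|+\delta\lambda\sum_{j\notin I}|d_j|+1 .$$

**Proof.** Factoring $\psi$ shows that $|\psi|_1\le2^q$. It also shows that the $j$th coefficient of $1/\psi$ is bounded in modulus by that of $(1-z)^{-q}$, and hence by $(j+1)^{q-1}$.

(i) Terms of degree at least $n$ have no effect, so we discard them and assume $k\le n$. Since $\|\psi(B)^{-1}\|\le n^q$, the map $(\psi,d)\mapsto v$ is bounded by $n^C$ and is $n^C$-Lipschitz on (A.1). Hence a deterministic net of at most $e^{Ck\ell}$ pairs approximates every $v$ to within $n^{-2}$.

For a fixed pair, $v_t$ is a function of $y_1,\ldots,y_{t-1}$. Therefore
$$E\exp\{s\langle\varepsilon,v\rangle-\kappa s^2\|v\|^2/2\}\le1 .$$
Take a union bound over $k$, over the net, and over $s=\pm\sqrt{k\ell}/x$, where $x$ is a power of two in $[n^{-2},n^C]$. W.p.a.1, all of these satisfy
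$$|\langle\varepsilon,v\rangle|\le C\sqrt{k\ell}\,(\|v\|^2/x+x).$$
Choose $x$ within a factor of two of $\|v\|+n^{-2}$, and pass from the net to a general pair. The accumulated error is at most one. Finally, $|\langle u-\varepsilon,v\rangle|\le\sqrt\ell\,\|v\|$.

(ii) Here $\deg d\le p$ and $|d|_1\le Cn$. Fix an integer $1\le m\le p$, and let
$$J=\{im+r:\ 1\le i\le\lceil p/m\rceil,\ 0\le r<q\}.$$
For $1\le j\le p$, choose $0\le l<m$ such that $m$ divides $j+l$. Let $f_j$ be the part of $1/\psi$ of degree less than $l$, and put $e_j=z^j\psi f_j$. The polynomial $1-\psi f_j$ involves only the degrees $l,\ldots,l+q-1$. Thus $z^j-e_j$ is supported on $J$. With $V(e)=(e/\psi)(B)y$, we also have
$$|e_j|_1\le2^qm^q,\qquad\|V(e_j)\|\le|f_j/\Pi|_2\|u\|_{\mathbb T}\le Cm^{q-1/2}\sqrt{n\ell}.$$

Write $d=d^\circ+\sum_{j\notin I}d_je_j$, where $d^\circ$ is supported on $I\cup J$. Put $K=|I\cup J|\le|I|+2qp/m$ and $b=\sum_{j\notin I}|d_j|$. Draw $j_1,\ldots,j_K\notin I$ independently with probabilities $|d_j|/b$, and set
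$$\tilde d=d^\circ+\frac bK\sum_{i=1}^K\operatorname{sgn}(d_{j_i})\,e_{j_i},$$
with $\tilde d=d$ if $b=0$. Every realization has at most $2K$ terms and satisfies $|\tilde d|_1\le n^{q+2}$. Writing $E^*$ for expectation over the draws, we have
$$E^*V(\tilde d)=v,\qquad E^*\|V(\tilde d)\|\le\|v\|+bK^{-1/2}\max_j\|V(e_j)\|.$$
Applying (i) to each realization and averaging gives
$$|\langle u,v\rangle|\le C\sqrt{K\ell}\,\|v\|+C_1\sqrt n\,\ell\,m^{q-1/2}b+1. \tag{A.4}$$

Let $x=\{\delta\lambda/(C_1\sqrt n\,\ell)\}^{2/(2q-1)}$, so that $p\min(1,1/x)\le C\ell^2M_\lambda$. If $x\ge1$, use (A.4) with $m=\min(p,\lfloor x\rfloor)$. If $x<1$, use (i) with $k=p$. ∎

We next show that the noise in a narrow frequency band can be fitted.

**Lemma 3.** *Under Assumption 2, w.p.a.1, for every $\eta\in[2\ell^3/p,1]$ there is a real polynomial $a$ with $a(0)=0$ and $\deg a\le p/2$ such that $\langle u,a(B)u\rangle\le-c\eta\sqrt{np}$. Moreover, for each fixed integer $k\ge0$,*
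$$\|a\|_{\mathbb T}\le C,\qquad|a(e^{ix})|\le C_k(p|x|)^{-k}\ \ (2\eta\le|x|\le\pi),\qquad|(1-z)^ka|_2\le C_k\eta^{k+1/2}. \tag{A.5}$$

**Proof.** Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(0,1/2)$ and equal to one on $[1/8,3/8]$. By repeated summation by parts, $W(x)=\sum_j\chi(j/p)e^{ijx}$ satisfies $|W(x)|\le C_kp(1+p|x|)^{-k}$ for $|x|\le\pi$ and every $k$.

Let $\ell^3/p\le\eta\le1$. For a measurable $s:[0,\eta]\to[-1,1]$, define
$$a_s(z)=\sum_j\chi(j/p)z^j\int_0^\eta s(\omega)\cos(j\omega)\,d\omega .$$
Then $a_s(e^{ix})=\frac12\int_{-\eta}^\eta s(|\omega|)W(x-\omega)\,d\omega$. This gives the first two bounds in (A.5), uniformly in $s$. The third follows from Parseval's identity, using the second with $k+1$ in place of $k$, and $p\eta\ge1$.

Put $T(\omega)=\sum_j\chi(j/p)\cos(j\omega)\langle\varepsilon,B^j\varepsilon\rangle$ and
$$G_\eta=\int_0^\eta|T(\omega)|\,d\omega=\max_s\langle\varepsilon,a_s(B)\varepsilon\rangle .$$
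For $\omega\in[\eta/2,\eta]$, sums of $\cos(2j\omega)$ over intervals of $j$ are $O(1/\eta)=o(p)$. Hence
$$ET^2(\omega)=\sum_j\chi^2(j/p)\cos^2(j\omega)(n-j)\ge cnp .$$
Burkholder's inequality gives $\|\sum X_t\|_{L^4}^2\le C\sum\|X_t\|_{L^4}^2$ for martingale differences $X_t$. Applying it twice to the off-diagonal quadratic form $T$ yields $ET^4\le C(ET^2)^2$. By Hölder's inequality, $E|T|\ge c\sqrt{np}$ on this interval, and so $EG_\eta\ge c\eta\sqrt{np}$.

Let $G_\eta^{(i)}$ be $G_\eta$ with $\varepsilon_i$ replaced by an independent copy $\varepsilon_i^*$. The Efron–Stein inequality states that $\operatorname{Var}G_\eta\le\sum_iE(G_\eta-G_\eta^{(i)})_+^2$; see Boucheron, Lugosi and Massart (2013, Theorem 3.1). Let $F=a_s(B)$ for the maximizing $s$. Since $F$ has zero diagonal,
$$(G_\eta-G_\eta^{(i)})_+\le|\varepsilon_i-\varepsilon_i^*|\,|((F+F')\varepsilon)_i|.$$
Therefore
$$\operatorname{Var}G_\eta\le C\eta\,E\Big[\max_i(\varepsilon_i-\varepsilon_i^*)^2\,\|\varepsilon\|_{\mathbb T}^2\Big]\le C\eta n\ell^2 .$$
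Chebyshev's inequality gives $P(G_\eta<EG_\eta/2)\le C\ell^2/(\eta p)$. The sum of these bounds over dyadic $\eta\ge\ell^3/p$ is $O(1/\ell)$. As $G_\eta$ is nondecreasing in $\eta$, w.p.a.1 we have $G_\eta\ge c\eta\sqrt{np}$ throughout the stated range.

Take $a=a_s$ with $s=-\operatorname{sgn}T$. By (A.1), replacing $\varepsilon$ by $u$ changes the quadratic form by at most $C\ell\sqrt{\eta n}=o(\eta\sqrt{np})$. ∎

**Lemma 4.** *Let Assumption 2 hold, and fix $q\ge1$ and $c_2>0$. W.p.a.1, the following holds whenever $M_\lambda\ge\ell^4$ and $1\le R\le1+M_\lambda/(p\ell)$. With $g=(1-z/R)^q$, there is a point $(g\Pi+d,\,g)\in\Theta_R$ at which*
$$\|v\|^2+2\langle u,v\rangle+c_2\lambda|d|_1\le-cM_\lambda/\ell .$$

**Proof.** For a small constant $\delta>0$, put $\eta=\delta M_\lambda/p$ and $\tau=\delta\sqrt{p/n}/\ell$. Take $a$ from Lemma 3, and let $d=\tau g\Pi a$. The AR polynomial $g\Pi(1+\tau a)$ has degree at most $p$ and $|\cdot|_1$ norm $O(\sqrt p)$. It has no zeros in $|z|<1$, because $\tau\|a\|_{\mathbb T}<1$. So the point lies in $\Theta_R$, and $v=\tau a(B)u$.

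Put $Z=\tau\eta\sqrt{np}=\delta^2M_\lambda/\ell$. Then
$$2\langle u,v\rangle\le-cZ,\qquad\|v\|^2\le C\tau^2\eta n\ell=C\delta Z.$$
Since $R-1\le\eta$, expanding $g$ in powers of $1-z$ and using (A.5) gives $|ga|_2\le C\eta^{q+1/2}$. Also $\lambda\eta^{q-1/2}\le\sqrt{\delta n}$. Thus
$$\lambda|d|_1\le C\lambda\tau\sqrt p\,\eta^{q+1/2}\le C\sqrt\delta\,Z .$$
Taking $\delta$ small enough proves the claim. ∎

**Proof of Theorem 1.** If $\lambda>n\ell$, comparison with $\phi=\psi=1$ gives $|\hat\theta_\lambda|_1\le C/\ell$. An extremal process has $\Pi_0\ne1$, so Lemma 1(iv) gives (a) and (c) in this range.

Now let $\lambda\le n\ell$, and put $U=M_\lambda+\lambda^2/n$. Comparing $\lambda^2/n$ with $p^{1-1/(2q)}$ shows that
$$p^{1-1/(2q)}\le U\le2n\ell^2. \tag{A.6}$$
Combine Lemma 1(ii) with Lemma 2(ii), taking $I=\emptyset$ and $\delta=1/4$. The terms in $|d|_1$ cancel, and for all $\theta\in\Theta_1$,
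$$Q(\theta)\ge\lambda N(\psi)+\|v\|^2-C\ell^{3/2}U^{1/2}\|v\|-C. \tag{A.7}$$
Let $\psi_*$ minimize $N$, with minimum $N_*$. Below, $v$ refers to the estimator.

(a) Comparison with $(\psi_*\Pi,\psi_*)$ gives $Q(\hat\theta_\lambda)\le\lambda N_*+2$. By (A.7), $\|v\|^2\le C\ell^3U$. Now use (A.3).

(b) Here $M_\lambda\ge\lambda_*\ge\max\{\lambda\ell^2,\min(p,\sqrt n)\}$ and $U\le2M_\lambda$. By Lemma 4,
$$Q(\hat\theta_\lambda)\le C\lambda-cM_\lambda/\ell+1\le-cM_\lambda/(2\ell).$$
Then (A.7) gives $cM_\lambda/\ell^5\le\|v\|^2\le C\ell^3M_\lambda$. If $k$ AR lags are selected, $d$ has at most $k+H+q$ terms. Lemma 2(i) then gives $Q(\hat\theta_\lambda)\ge-C(k+\ell)\ell$, and so $k\ge cM_\lambda/\ell^2$.

(c) First consider any process with $\Pi_0\ne1$, so that $N_*>0$. Put $h=\lambda/(n\ell)$, and replace $z$ by $(1-h)z$ in the pair $(\psi_*\Pi,\psi_*)$. This multiplies the penalty by at most $1-h$. By Lemma 1(v),
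$$\inf Q\le\lambda N_*-c\lambda^2/(n\ell)\qquad\text{for }\sqrt n\,\ell\le\lambda\le n\ell. \tag{A.8}$$
For an extremal process, use (A.8) if $\lambda^2/n\ge U/2$, and Lemma 4 otherwise. Their conditions hold by (A.6). In either case, $\inf Q\le\lambda N_*-cU/\ell$. By (A.7), $\|v\|^2\ge cU/\ell^5$. This exceeds a power of $n$, so (A.3) transfers the bound to $nD_n$. ∎

**Proof of Theorem 2.** (a) This follows from Theorem 1(a) and (c), from (A.6), and from the fact that $U=2p^{1-1/(2q)}$ at the stated $\lambda$.

(b) Let $g=(1-z)^q$. For a large fixed integer $k$, put
$$f=(1+z+\cdots+z^{k-1}+\tfrac12z^k)^q,\qquad F=gf=(1-\tfrac12z^k-\tfrac12z^{k+1})^q .$$
In $|z|\le1$, $F$ vanishes only at $z=1$, and $f(1)\ne0$. Hence $\phi_0=f$, $\psi_0=1$ is a causal autoregression.

For $\psi\in\mathcal G_q$, expansion in powers of $1-z$ gives $\psi/g=1+\sum_{t\ge1}P(t)z^t$, where $P$ is a polynomial of degree less than $q$. Let $P^*=\max_{1\le t\le q(k+1)}|P(t)|$. Apply the equivalence of norms on polynomials of degree less than $q$ to $x\mapsto P(kx)$. Riemann sums converge uniformly on the unit sphere of this space. So, for large $k$,
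$$\sum_{t=1}^{k-1}|P(t)|\ge c_qkP^*,$$
where $c_q>0$ depends only on $q$.

Now $\psi f=F\{1+\sum_tP(t)z^t\}$. Its coefficients in degrees $1,\ldots,k-1$ are the $P(t)$, while those of $F$ vanish. In each of the at most $3^q$ degrees occurring in $F$, the coefficients of $\psi f$ and $F$ differ by at most $2^qP^*$. Also $|\psi-g|_1\le q2^qP^*$. Thus, for large $k$,
$$N(\psi)-N(g)\ge(c_qk-6^q-q2^q)P^*\ge|\psi-g|_1, \tag{A.9}$$
and the process is extremal.

Next take any $\psi_0$ of degree $q$ as in Assumption 1, with no zero in common with $f$. Let $\phi_0=f\cdot(\psi_0+\delta z^K)$, where $K>q(k+1)$. For small $\delta>0$, this pair is causal and coprime. The two terms of $\psi\Pi_0=\psi f+\delta z^K\psi f/\psi_0$ involve disjoint sets of degrees. So the new cost is the old one plus $\delta|\psi f/\psi_0|_1$. For small $\delta$, the added term has Lipschitz constant less than one. By (A.9), $g$ is still the minimizer.

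(c) By compactness, there is a $\delta>0$ such that $\mathcal K=\{\psi\in\mathcal G_q:N(\psi)\le N_*+\delta\}$ contains no polynomial with a unit root. Then $w(\psi)\le C$ on $\mathcal K$. Let $\sqrt n\,\ell\le\lambda\le n\ell$.

If $\hat\psi\in\mathcal K$, use Lemma 1(iii) in place of Lemma 2(ii). This gives (A.7) at the estimator, with $\lambda^2/n$ in place of $U$. Together with (A.8), it yields $\|v\|^2\approx\lambda^2/n$.

If $\hat\psi\notin\mathcal K$, then (A.7) and (A.8) give
$$\|v\|^2+\delta\lambda/2\le C\ell^{3/2}U^{1/2}\|v\| .$$
This implies both $\lambda\le C\ell^3U$ and $\|v\|^2\ge c\lambda^2/(\ell^3U)\gtrsim\lambda^2/n$.

At $\lambda=\ell^4\max(\lambda_*,\sqrt n)$ we have $U\le2\lambda/\ell^4$, because $\lambda_*\le n^{2q/(2q+1)}$. The second case is then impossible, which proves both upper bounds.

If $\alpha>1/2$, then $\lambda_*\ge n^{1/2+c}$. The two cases give $D_n\gtrsim(\lambda_*/n)^2$ for $\lambda_*/\ell^2\le\lambda\le n\ell$. For smaller $\lambda$, Theorem 1(b) gives $D_n\gtrsim\lambda_*/n$. For larger $\lambda$, Lemma 1(iv) gives $D_n\ge c_0$. ∎

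**Proof of Theorem 3.** Here $M_\lambda\ge p^{1-1/(2q)}\ge\ell^3\lambda^2/n$. The point in Lemma 4 has penalty at most $c_2\{(H+2q)\lambda^2/n+\lambda|d|_1\}$. Hence $Q(\hat\theta_\lambda)\le-cM_\lambda/\ell$.

Let $k$ be the number of lags $j\ge1$ with $|\hat\phi_j|>\lambda/n$. Let $I$ consist of these lags together with $1,\ldots,H+q$. The penalty at the estimator is at least $c_1k\lambda^2/n+c_1\lambda\sum_{j\notin I}|d_j|$. Lemma 2(ii) with $\delta=c_1/2$ gives
$$Q(\hat\theta_\lambda)\ge\|v\|^2-C(\ell^3M_\lambda)^{1/2}\|v\|-C\sqrt{k\ell}\,\|v\|+c_1k\lambda^2/n-2 .$$
If $\lambda^2/n\ge\ell^2$, then $C\sqrt{k\ell}\,\|v\|\le\|v\|^2/2+c_1k\lambda^2/n$. Otherwise, $k\le p\le\ell^2M_\lambda$. In both cases,
$$\tfrac12\|v\|^2-C(\ell^3M_\lambda)^{1/2}\|v\|-2\le-cM_\lambda/\ell .$$
Thus $cM_\lambda/\ell^5\le\|v\|^2\le C\ell^3M_\lambda$. The selected lags are counted as in Theorem 1(b). ∎

**Proof of Theorem 4.** (a) Put $b=2(A+3)/\beta$, fix an integer $m>2b+1$, and let
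$$f(z)=-\sum_{j=1}^{m-1}(1-j/m)z^j .$$
On the unit circle, $1-2\operatorname{Re}f$ is the Fejér kernel, so $\operatorname{Re}f\le1/2$. Also $f(1)=(1-m)/2<-b$. Hence a fixed Taylor polynomial $g_0$ of $e^f$ satisfies
$$g_0(0)=1,\qquad g_0(z)\ne0\ \text{ for }|z|\le R,\qquad\|g_0\|_{\mathbb T}\le e,\qquad|g_0(1)|<e^{-b}.$$
Fix $\eta\in(0,1]$ such that $|g_0(e^{ix})|\le e^{-b}$ for $|x|\le2\eta$.

Let $g=g_0^{\lceil\beta\ell/2\rceil}$, whose degree is $O(\ell)$ and so at most $q$. Its modulus is at most $en^{\beta/2}$ on the circle, and at most $n^{-A-3}$ on the arc $|x|\le2\eta$. Take $a$ from Lemma 3. Using (A.5) with a large $k$ off the arc gives $\|ga\|_{\mathbb T}\le Cn^{-A-3}$. Therefore $|g\Pi a|_1\le n^{-A}$.

For a small constant $\tau>0$, consider $\theta=(g\Pi(1+\tau a),\,g)$. We have $|\theta|_1\le C\sqrt\ell\,n^{\beta/2}$ and $\deg(g\Pi)=O(\ell)$. Hence $\theta\in\Theta_R$, and (3.1) gives $\mathcal P(\theta)\le n^{1-\beta}$. Moreover,
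$$\|\varepsilon(\theta)\|^2-\|u\|^2\le-c\tau\eta\sqrt{np}+C\tau^2n\le-c'n .$$
It follows that $\|\varepsilon(\hat\theta)\|^2\le\|u\|^2-c'n/2$. At the estimator, therefore, $\|v\|\ge\|u\|-\|\varepsilon(\hat\theta)\|\ge c\sqrt n$.

(b) Now put $\beta=\min(\epsilon,1/2)/20$. Part (a), with $\beta/2$ in place of $\beta$, covers all $\lambda\le n^{1-\beta}$. Suppose that $\lambda>n^{1-\beta}$ and $D_n(\hat\theta_\lambda)<n^{-20\beta}$. Then $\|v\|\le2n^{1/2-10\beta}$.

Lemma 1(iv) and comparison with $\phi=\psi=1$ give $c_0\le|\hat\theta_\lambda|_1\le Cn^\beta$. So $|d|_1\le Cn^\beta$, and Lemma 1(i) gives $\max_{j\le n/2}|d_j|\le Cn^{-9\beta}$.

Put $h=n^{-2\beta}$ and $r=1-h$. Let $\bar\psi(z)=\hat\psi(rz)$, and let $\bar\phi$ be $(\hat\psi\Pi)(rz)$ truncated at degree $p$. The discarded coefficients have absolute sum at most $Cn^\beta e^{-hp}$.

The function $\log(|\hat\psi|_1/|\hat\psi(z)|)$ is nonnegative and harmonic in $|z|<1$. By Harnack's inequality, on $|z|\le r$ it is at most $2/h$ times its value at zero. Hence $|\bar\psi(z)|\ge\exp(-Cn^{2\beta}\ell)$ for $|z|\le1$. Since $hp\ge\gamma n^{1-2\beta}$,
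$$|\bar\phi(z)/\bar\psi(z)-\Pi(rz)|\le n^{-2}\qquad\text{for }|z|\le1 .$$
In particular, $\bar\phi$ has no zeros there. Since $\hat\psi\Pi=\hat\phi-d$, the pair $\bar\theta=(\bar\phi,\bar\psi)$ satisfies
$$|\bar\theta|_1\le r|\hat\theta_\lambda|_1+\sum_jr^j|d_j|\le|\hat\theta_\lambda|_1-c_0n^{-2\beta}+Cn^{-7\beta}.$$
Thus $\bar\theta\in\Theta_R$, and its penalty is smaller than that of $\hat\theta_\lambda$ by at least $cn^{1-3\beta}$. On the other hand, Lemma 1(v) and the Cauchy–Schwarz inequality give
$$\|\varepsilon(\bar\theta)\|^2\le\|u\|^2+Cn^{1-4\beta},\qquad\|\varepsilon(\hat\theta_\lambda)\|^2\ge\|u\|^2-Cn^{1-10\beta}.$$
Hence $L_n(\bar\theta)<L_n(\hat\theta_\lambda)-1$, a contradiction. ∎

**Proof of Theorem 5.** Put $K=n^{\beta/2}$, $k=1+\lceil1/\beta\rceil$ and $b=\lfloor\min(m,n)/2\rfloor$. Then $K^{k-1}\ge\sqrt n$. Let $X$ be the $n\times b$ data matrix of the last $b$ series, and let $X_j=B^jX$. The Gaussian bound $P(\|X\|>\sqrt n+\sqrt b+t)\le2e^{-ct^2}$ (Vershynin (2018, Section 7.3)) and the law of large numbers give, w.p.a.1,
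$$\|X\|\le2\sqrt n,\qquad\|X_k\|_F^2\ge nb/2,\qquad\sum_t\|y_t\|^2\le2mn .$$

Divide the other series into $\lfloor(m-b)/k\rfloor\ge cm$ consecutive blocks of size $k$, ignoring any remainder. In a block with series $Y_1,\ldots,Y_k\in\mathbb R^n$, put $\xi=X_k'Y_1/(4n)$, so that $\|\xi\|\le\|Y_1\|/(2\sqrt n)$. Set $\Psi_{i,i+1}=-K$ for $i<k$ within the block. Let $\Phi=-\Psi+\Delta$, where the row of $\Delta$ belonging to $Y_k$ contains $K^{1-k}\xi'$ in the last $b$ columns. All other entries are zero, so $\Phi$ and $\Psi$ are strictly upper triangular.

The differences $v_t=\varepsilon_t(\theta)-y_t$ satisfy $v_t=-\Psi v_{t-1}-\Delta y_{t-1}$. Hence the $i$th residual series of the block is $Y_i-K^{1-i}X_{k+1-i}\xi$. For $i=1$, the sum of squares falls by at least $\|X_k'Y_1\|^2/(4n)$. For $i\ge2$, the added term has norm at most $\|Y_1\|/K$. Over all blocks, these latter terms raise the sum of squares by at most $Cmn/K$.

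The penalty for a block is at most $\lambda(2kK+\|Y_1\|/\sqrt n)$. The total penalty is therefore at most $C\lambda Km=o(mn)$.

Conditionally on an $X$ obeying the bounds above, the sum of $\|X_k'Y_1\|^2$ over the blocks has mean at least $cmn^2$ and variance at most $Cmn^3$. By Chebyshev's inequality, w.p.a.1 the criterion at this pair is at most $\sum_t\|y_t\|^2-cmn$. The residual sum of squares of the estimator obeys the same bound, up to one. The triangle inequality finishes the proof, as in Theorem 4(a). ∎

**Proof of Theorem 6.** (a) Put $\mu=\sqrt n\,\ell$, and let $w,d,v$ refer to $\tilde\theta=(\tilde\phi,\tilde\psi)$. If $|\tilde\theta|_1\le1/2$, then $w\le2$. So in all cases $w\le2+2w|\tilde\theta|_1$. Since $|d|_1\le C(1+|\tilde\theta|_1)$, Lemma 1(iii) gives
$$|\langle u,v\rangle|\le C\sqrt{n\ell}\,(1+w|\tilde\theta|_1).$$
Comparison with $(\Pi,1)$ now yields
$$\|v\|^2+\tfrac12\mu w|\tilde\theta|_1\le C\mu .$$
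This proves the first bound. It also shows that $w\le C$ and $|\tilde\psi|_1\le C$.

The second bound follows from the first if $q>n^{1/4}$. Otherwise, compare with $(\tilde\psi\Pi,\tilde\psi)$, which lies in $\Theta_R$ and has the same weight $w$. Lemma 1(ii) and (iii) give
$$\|v\|^2\le C\sqrt{n\ell}\,w|d|_1-\tfrac12\mu w|d|_1+C\ell(q+\ell)\|v\|+1\le C\ell(q+\ell)\|v\|+1. \tag{A.10}$$
The result follows from (A.3).

(b) In this case, $w(\psi)$ and $|\psi|_1$ are bounded on $\Theta_R$. The same comparison, with the penalty $\mu|\theta|_1$, gives the final bound in (A.10). ∎

## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* **43**, 1535–1567.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

Chan, N. H., Ling, S. and Yau, C. Y. (2020). Lasso-based variable selection of ARMA models. *Statist. Sinica* **30**, 1925–1948.

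Chen, K. and Chan, K. S. (2011). Subset ARMA selection via the adaptive Lasso. *Stat. Interface* **4**, 197–205.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23**, 552–581.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348–1360.

Foygel, R. and Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373.

Hannan, E. J. (1980). The estimation of the order of an ARMA process. *Ann. Statist.* **8**, 1071–1081.

Hoff, P. D. (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Statist. Data Anal.* **115**, 186–198.

Liu, Y. and Davanloo Tajbakhsh, S. (2020). Fitting ARMA time series models without identification: A proximal approach. arXiv:2002.06777.

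Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25**, 387–413.

Nardi, Y. and Rinaldo, A. (2011). Autoregressive process modeling via the Lasso procedure. *J. Multivariate Anal.* **102**, 528–549.

Paulin, D. and Elvira, V. (2026). Scalable estimation of VARMA models. arXiv:2608.06340.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V. École Polytechnique, Palaiseau.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B* **58**, 267–288.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Wilms, I., Basu, S., Bien, J. and Matteson, D. S. (2023). Sparse identification and estimation of large-scale vector autoregressive moving averages. *J. Amer. Statist. Assoc.* **118**, 571–582.

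Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576–593.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11**, 752–799.
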